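# Approximating the Nondominated Set by Convex Combinations Can Take Exponentially Many Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao and Ehrgott's approximation version of Benson's algorithm returns a polytope whose nondominated points are weakly ε-nondominated. Such points can still be far from the true nondominated set. We ask how many solutions of a multiobjective linear programme are needed if the convex hull of their images must satisfy the usual ε-guarantee and must also have all its nondominated points within distance ε of the true nondominated set. For five objectives of bounded range, we construct programmes that need $\exp(\Omega(\epsilon^{-1/2}))$ solutions if these have to be weakly efficient, although $O(\epsilon^{-1/2})$ dominated solutions suffice. If only nondominated extreme points may be used, then at a fixed tolerance the number needed is unbounded for four objectives, and exponential in the number of variables and constraints for five. On these two families, eight and nine dominated points, respectively, suffice. The bounds concern the size of the output, so they do not depend on the algorithm.

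**Keywords:** Multiobjective linear programming, inner approximation, ε-efficient solution, lower bound.

## 1 Outline

Section 2 states the guarantee of Shao and Ehrgott (2008), defines the strengthening that we study, and discusses earlier work. Section 3 contains the main result, an exponential lower bound for approximations generated by weakly efficient solutions. Section 4 treats approximations generated by nondominated extreme points. Section 5 discusses the consequences and the cases that remain open.

## 2 Multiobjective Linear Programming and Inner Approximations

Consider a multiobjective linear programme (MOLP) $\min\{Cx : x\in X\}$ with $p$ objectives, where $X$ is a nonempty polytope. Let $Y=\{Cx:x\in X\}$. Every polytope in $\mathbb{R}^p$ arises in this way.

We write $\leqq$ for the componentwise order, $e$ for the vector of ones and $e^k$ for the unit vectors. The nondominated and weakly nondominated sets of a polytope $Q$ are $Q_N$ and $Q_{WN}$. Distances are taken in the maximum norm. We use throughout that a point of $Q$ belongs to $Q_N$ if and only if it minimizes over $Q$ a weighted sum with strictly positive weights (Isermann, 1974).

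### 2.1 Accurate Inner Approximations

**Definition 1** *Let $V\subseteq Y$ be finite and $Q=\operatorname{conv}V$. The set $V$ is called $\epsilon$-accurate if*

- *(A1) for every $y\in Y$ there is $q\in Q$ with $q\leqq y+\epsilon e$, and*
- *(A2) every point of $Q_N$ is within distance $\epsilon$ of $Y_N$.*

Condition (A1) implies that all points of $Q_N$ are weakly $\epsilon e$-nondominated, which is the guarantee in Theorem 5 of Shao and Ehrgott (2008). Condition (A2) asks that $Q_N$ be close to the set it is meant to approximate.

Two natural improvements of their theorem would each imply (A2).

1. One could require Hausdorff distance at most $\epsilon$ between $Q_N$ and $Y_N$. This also implies (A1).
2. One could require the points of $Q_N$ to be $\epsilon e^k$-nondominated for every $k$, in the sense of Loridan (1984). Then no objective can be improved by more than $\epsilon$ without worsening another.

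Our lower bounds therefore apply to both.

Shao and Ehrgott observe that their inner approximation can contain points that are only weakly nondominated, and they discard some vertices to avoid them. However, (A2) can fail even if all vertices are nondominated.

**Example 1** *Let $0<\mu<1/2$, $V=\{(0,2,1),(2,0,1),(1+\mu,1+\mu,0)\}$ and $Y=\operatorname{conv}(V\cup\{(1,1,\mu)\})$. Then $V\subseteq Y_N$, and (A1) holds with $\epsilon=\mu$. The midpoint $(1,1,1)$ of the first two points belongs to $Q_N$ but is dominated in $Y$. Hence no nondominated face of $Y$ contains both points, and $y_3\le |y_1-y_2|/2+\mu$ on $Y_N$. The distance from $(1,1,1)$ to $Y_N$ is thus at least $(1-\mu)/2$.*

Here one more point repairs the defect. In general, the set of all nondominated extreme points is $0$-accurate. The question is how many points are needed for $\epsilon>0$.

### 2.2 Earlier Work

Condition (A1) is well understood. For fixed $p$ and bounded objectives, $O(\epsilon^{-(p-1)/2})$ points suffice (Bronshtein and Ivanov, 1975). By Carathéodory's theorem, requiring them to be nondominated extreme points costs only a constant factor.

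Löhne, Rudloff and Ulus (2014) achieve (A1) with weakly efficient solutions of convex problems. Ararat, Ulus and Umer (2024) and Alshahrani (2026) prove optimal convergence rates for algorithms of this type. Diakonikolas and Yannakakis (2008) and Helfrich, Ruzika and Thielen (2023) achieve a multiplicative version of (A1) in polynomial time using weighted sums. Warnow (2026) compares such dominance-based quality measures.

Much less is known about (A2). It is classical that nondominated sets are unstable under perturbation of the feasible set (Sawaragi, Nakayama and Tanino, 1985). Sayın (2000) measures the distance between $Y_N$ and a finite subset, without forming convex combinations.

The closest work in motivation is that of Bokrantz and Miettinen (2015). They note that combinations of efficient radiotherapy plans need not be efficient, and they project the chosen plan onto the nondominated set afterwards. We know of no superpolynomial lower bound for (A1) and (A2) together, and of no result showing that dominated generators can be far more economical than efficient ones.

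### 2.3 Approximation by Dominated Points

All our upper bounds come from the following observation.

**Proposition 1** *For every polytope $Y^0$ there is a constant $L$ with the following property. If $\theta>0$, $Y\subseteq Y^0-\theta e+\mathbb{R}^p_{\geqq}$, and $Y^0+d\subseteq Y$ for some $d\leqq\theta e$, then the vertex set of $Y^0+d$ is $2L\theta$-accurate.*

**Proof:** For each nondominated face of $Y^0$ choose a positive weight vector $w$ that is minimized on it. Let $L\ge1$ be the largest of the numbers $\langle w,e\rangle/w_k$. Condition (A1) holds with tolerance $2\theta$.

Let $q\in (Y^0+d)_N$, with associated weight vector $w$, and let $y\in Y$ satisfy $y\leqq q$. Then
$$w_k(q_k-y_k)\le\langle w,q-y\rangle\le2\theta\langle w,e\rangle\quad\text{for all }k.$$
Since $y$ can be chosen in $Y_N$, (A2) follows. □

## 3 A Lower Bound for Weakly Efficient Solutions

**Theorem 1** *For every $0<\epsilon\le1/320$ there is an MOLP with five variables, five objectives and $Y\subseteq[-3,3]^5$ such that*

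1. *every $\epsilon$-accurate subset of $Y_{WN}$ has at least $\frac1{23}\exp\bigl(\frac1{40\sqrt\epsilon}\bigr)$ points, and*
2. *some $\epsilon$-accurate set consists of $O(\epsilon^{-1/2})$ dominated points of $Y$.*

### 3.1 The Programme

Let $D$ be the pentagon in the $(z,s)$-plane with corners $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ and $(2,\frac12)$. Let $\beta$ be the piecewise linear interpolant of $s^2$ at the multiples of $1/\lceil\epsilon^{-1/2}\rceil$. On $[0,1]$ it has Lipschitz constant at most 2 and satisfies $s^2\le\beta(s)\le s^2+\epsilon/4$.

Let $g$ be the piecewise linear interpolant of $2^\xi$ at the integers. It is convex, and $2^\xi\le g(\xi)\le2^{\xi+1}$. For a large integer $K$ put
$$\phi_1=2^{-3K^2}g(K^2z+Ks),\qquad \phi_2=2^{-3K^2}g(K^2z-Ks),\qquad \eta=2^{-4K^2}.$$
In the variables $x=(z,s,t,r_1,r_2)$ the programme is
$$\begin{array}{ll}\min&(z,\ s,\ t,\ r_1-z-s,\ r_2-z-s)+\eta(r_1+r_2)e\\[2pt] \text{s.t.}&(z,s)\in D,\quad \beta(s)\le t\le1,\quad \phi_i(z,s)\le r_i\le1\quad(i=1,2).\end{array}\tag{1}$$

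We show that (1) satisfies Theorem 1 for all sufficiently large $K$. In the proof of part 1, $\epsilon$ is fixed and asymptotic notation refers to $K\to\infty$. Uniformly on $D$ we have $\phi_i\to0$ and $\eta=o(\phi_i)$.

For part 2, let
$$Y^0=\{(z,s,t,-z-s,-z-s):(z,s)\in D,\ \beta(s)\le t\le1\}.$$
This polytope has $O(\epsilon^{-1/2})$ vertices and does not depend on $K$. We have $Y\subseteq Y^0+\mathbb{R}^5_{\geqq}$. Fixing $r_1=r_2=2^{K+2-K^2}>\max\phi_i$ gives a translate $Y^0+d$ of dominated feasible points, with $d\to0$. Part 2 follows from Proposition 1.

We turn to part 1. Decreasing $r_i$ improves all five objectives, so weakly efficient solutions satisfy $r_i=\phi_i(z,s)$. Efficient solutions also satisfy $t=\beta(s)$. Put $\Delta=4\sqrt\epsilon$.

**Proposition 2** *Let $\eta\le\epsilon/8$ and let $V$ be $\epsilon$-accurate for (1). If $Cx,Cx'\in V$ minimize the same positive weighted sum over $V$, then $|s-s'|\le\Delta$.*

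**Proof:** The midpoint $\bar x$ of $x$ and $x'$ has $C\bar x\in Q_N$ and $\bar t\ge\bar s^2+(s-s')^2/4$. By (A2), some efficient solution has its $s$- and $t$-components within $\epsilon+2\eta$ of $\bar s$ and $\bar t$. Hence
$$\bar t\le\beta(\bar s)+3(\epsilon+2\eta)\le\bar s^2+4\epsilon.$$
Comparing the two bounds on $\bar t$ gives the claim. □

The idea is now as follows. Rapidly increasing heights force the convex hull to be built point by point in the order of $z$, as in a placing triangulation (De Loera, Rambau and Santos, 2010). The opposite tilts in $\phi_1$ and $\phi_2$ prevent distant points from being placed simultaneously. By Proposition 2, every edge created must be short in the $s$-direction. We show that such a process needs exponentially many points to cross $D$.

### 3.2 The Limit Configuration

Fix $N$ and suppose that, for infinitely many $K$, there are weakly efficient solutions $x^1,\dots,x^N$ whose images form an $\epsilon$-accurate set $V$. Repetitions are allowed. It suffices to prove that $N$ is at least the bound in Theorem 1.

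Pass to a subsequence along which the first two components $(z_j,s_j)$ of each $x^j$ converge to a point $\pi_j\in D$. Let $\Pi=\{\pi_1,\dots,\pi_N\}$, and write $z(v)$ and $s(v)$ for the coordinates of $v\in\Pi$. A *column* is a maximal subset of $\Pi$ with a common $z$-coordinate.

Apply (A1) to objectives 1, 2 and 4 and take limits. For each $(z,s)\in D$ we obtain $(\bar z,\bar s)\in\operatorname{conv}\Pi$ with
$$\bar z\le z+\epsilon,\qquad \bar s\le s+\epsilon,\qquad \bar z+\bar s\ge z+s-\epsilon.$$
This point is within $2\epsilon$ of $(z,s)$. Consequently:

(C) The set $\Pi$ has a point within $1/20$ of each of $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$, and a point with $z>3/2$.

For example, $s$ and $2s-z+1$ are nonnegative on $D$, and their sum is at most $8\epsilon$ at some point of $\Pi$. That point is within $16\epsilon\le1/20$ of $(1,0)$. The other corners are treated in the same way.

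**Proposition 3** *Let $f$ be an affine function on the plane that vanishes at exactly one point $v$ of $\Pi$ and is positive somewhere on $\Pi$. Let*
$$\zeta=\min\{z(\pi_j):f(\pi_j)>0\},\qquad U=\{j:f(\pi_j)>0,\ z(\pi_j)=\zeta\},$$
*and assume $\zeta>z(v)$. Then for each $i\in\{1,2\}$ there is $u\in U$ such that*

1. *$|s(\pi_u)-s(v)|\le\Delta$, and*
2. *along a further subsequence, $\phi_i(z_u,s_u)=O(\phi_i(z_j,s_j))$ for all $j\in U$.*

**Proof:** We treat $i=1$. For $i=2$ exchange the last two weights below. Let $y^j=Cx^j$, $w=(1+\eta,1+\eta,\eta,1,\eta)$ and $F_j=\langle w,y^j\rangle$. Then
$$F_j=\phi_1(z_j,s_j)+O(\eta)=(1+o(1))\,\phi_1(z_j,s_j).$$
In particular $F_j>0$, $F_j\to0$, and
$$F_j=o(F_l)\quad\text{whenever } z(\pi_j)<z(\pi_l).\tag{2}$$

Let $I=\{j:z(\pi_j)<\zeta\}$ and let $J$ be its complement. For $j\in I$ we have $f(\pi_j)\le0$, with equality exactly if $\pi_j=v$. For $j\in J$ we have $f(\pi_j)\ne0$. Define
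$$f_j=f(y^j_1,y^j_2)-\max_{l\in I}f(y^l_1,y^l_2).$$
Then $f_j\to f(\pi_j)$ and $\max_{j\in I}f_j=0$.

For $c\ge0$, compare the minima of $F_j-cf_j$ over $I$ and over $J$. The first always lies in $(0,\max_I F_j]$. By (2) the second is larger at $c=0$, and it tends to $-\infty$ as $c$ grows. Hence for some $c>0$ the two minima have a common value $m$, attained at $l\in I$ and $u\in J$. We pass to a subsequence on which $l$ and $u$ are constant.

By (2), $m=o(F_u)$, so $cf_u=(1-o(1))F_u$. This gives $f(\pi_u)>0$ and $c=\Theta(F_u)$. In particular $c\to0$.

For $j\in U$ we have $F_j\ge cf_j$, and therefore $F_u=O(F_j)$. This proves statement 2. Together with (2) it also shows that $u\in U$.

Next, $0\le-cf_l\le m=o(c)$, so $\pi_l=v$. Both $y^l$ and $y^u$ minimize $\langle w,y\rangle-cf(y_1,y_2)$ over $V$. As $c\to0$, all coefficients of $y$ in this function are eventually positive. Statement 1 follows from Proposition 2. □

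**Proposition 4** *If $v$ and $v'$ lie in consecutive columns, neither of which is the last, then $|s(v)-s(v')|\le3\Delta$.*

**Proof:** Take a column other than the last, with $z$-coordinate $\zeta_0$ and with extreme $s$-coordinates $s^-\le s^+$. Let $\mu>0$ be smaller than every difference between $z$-coordinates of distinct columns. Apply Proposition 3 first to $z-\zeta_0+\mu(s-s^+)$ with $i=1$, and then to $z-\zeta_0-\mu(s-s^-)$ with $i=2$.

In both cases $U$ indexes the whole next column. We obtain $u,u'\in U$ with $s(\pi_u)\ge s^+-\Delta$ and $s(\pi_{u'})\le s^-+\Delta$. Along a common subsequence,
$$K^2z_u+Ks_u\le K^2z_{u'}+Ks_{u'}+O(1),\qquad K^2z_{u'}-Ks_{u'}\le K^2z_u-Ks_u+O(1).$$
Adding these inequalities and dividing by $2K$ gives $s(\pi_u)\le s(\pi_{u'})$ in the limit. Hence $s^+-s^-\le2\Delta$.

If the next column is not the last, its $s$-coordinates likewise differ by at most $2\Delta$. It contains $\pi_u$ and $\pi_{u'}$, so these coordinates all lie in $[s^+-3\Delta,\ s^-+3\Delta]$. □

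### 3.3 Counting the Points

**Proof of Theorem 1, part 1:** By (C), at most $N-1$ columns lie in the interval $(1/20,19/20)$. So this interval contains a number $a$ whose distance from the $z$-coordinate of every column is at least $0.45/N$.

We may assume that the last column before $a$ contains a point with $s\ge1/2$. Otherwise we replace $s$ by $1-s$, which preserves (C), statement 1 of Proposition 3, and Proposition 4.

For $\lambda\ge0$ define
$$\psi(\lambda)=\min\{s(v)+\lambda(a-z(v)):v\in\Pi,\ z(v)<a\}.$$
This function is continuous, piecewise linear and strictly increasing. By (C) and the choice of $a$,
$$0.45\,\lambda/N\le\psi(\lambda)\le1/20+\lambda.$$
Let $\psi(\lambda_0)=1/10$ and $\psi(\lambda_1)=1/2$. Then $\lambda_0\ge1/20$ and $\lambda_1\le N/0.9$, so $\lambda_1/\lambda_0\le23N$.

For all but finitely many $\lambda\in(\lambda_0,\lambda_1)$, the function
$$f(z,s)=\psi(\lambda)-s-\lambda(a-z)$$
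takes distinct values at distinct points of $\Pi$. Fix such a $\lambda$. Then $f$ vanishes only at the point $v$ that attains $\psi(\lambda)$, and it is negative at all other points before $a$. It is positive at the point near $(1,0)$ given by (C).

Consider the first column on which $f$ takes a positive value. It lies after $a$ and, by (C), is not the last column. By Proposition 3 it contains a point whose $s$-coordinate is within $\Delta$ of $s(v)$.

The preceding column contains a point with $s\ge\psi(\lambda)$. If it is the last column before $a$, this holds by our assumption. Otherwise it follows from $f\le0$ and $z>a$ on that column.

Proposition 4 now gives $s(v)\ge\psi(\lambda)-4\Delta$. Therefore
$$\lambda\psi'(\lambda)=\lambda(a-z(v))=\psi(\lambda)-s(v)\le4\Delta.$$
Integrating $\psi'$ from $\lambda_0$ to $\lambda_1$ yields
$$2/5\le4\Delta\ln(23N)=16\sqrt\epsilon\,\ln(23N),$$
which is the required bound. □

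## 4 Lower Bounds for Nondominated Extreme Points

Weighted sum methods with lexicographic tie-breaking produce nondominated extreme points. For these, no bound in terms of $\epsilon$ exists once there are four objectives.

Both constructions follow the same pattern. We define a polytope $Y^1$ at Hausdorff distance less than $\theta$ from a fixed polytope $Y^0$, and set
$$Y=\operatorname{conv}\bigl(Y^1\cup(Y^0+\theta e)\bigr).\tag{3}$$
The added points are strictly dominated by points of $Y^1$. Hence $Y_N=Y^1_N$, and every nondominated extreme point of $Y$ is a vertex of $Y^1$. By Proposition 1, the vertices of $Y^0+\theta e$ form an $O(\theta)$-accurate set.

### 4.1 Four Objectives

**Theorem 2** *For every $n\ge1$ there is an MOLP with $Y\subseteq[-5,5]^4$ and at most $3n+5$ nondominated extreme points, such that every $\frac15$-accurate set of nondominated extreme points has at least $2n+2$ elements. Some set of eight dominated points is $\frac15$-accurate.*

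**Proof:** Let $z_0=0$. For $1\le k\le n$ put $z_k=8^{k-n}$, $\ell_k=z_k-z_{k-1}$ and $m_k=z_k+z_{k-1}$. We use the labels $(i,s)$ with $0\le i\le n$ and $s\in\{-1,0,1\}$, together with $(0,\pm2)$. We call $i$ the column and $s$ the level.

Let $\mu>0$ be sufficiently small in terms of $n$. To the label $(i,s)$ assign the point $(z,\ s,\ t,\ \mu\rho-z-s)$, where
$$t=s^2,\qquad (z,\rho)=\sum_{k=1}^i(1+\mu sm_k)\,\ell_k\,(1,m_k).$$
For $\mu=0$ we have $(z,\rho)=(z_i,z_i^2)$. Let $Y^1$ be the convex hull of these points, and let $Y^0$ be the hull for $\mu=0$. The latter has eight vertices. Define $Y$ by (3) with $\theta=4\mu$.

Up to a positive factor, the positive weighted sums are the functions
$$\Lambda=\rho+\omega t-cz-\sigma s\qquad\text{with }\omega>0\text{ and }c,\sigma<1/\mu.$$
On level $s$, the quantity $\rho-cz$ is at least
$$\sum_{k:\,m_k<c}(1+\mu sm_k)\,\ell_k\,(m_k-c).$$
This bound is affine in $s$ and is attained for $s\in\{-1,0,1\}$. Since $\omega s^2$ is strictly convex, the levels of two minimizers of $\Lambda$ differ by at most one. Thus $t=\beta(s)$ on $Y_N$, where $\beta$ now interpolates $s^2$ at the integers.

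Let $V$ be a $\frac15$-accurate set of labelled points. The midpoint of two points whose levels differ by at least two has $t\ge\beta(s)+1$. As $\beta$ has Lipschitz constant 3 on $[-2,2]$, this midpoint is at distance at least $1/4$ from $Y_N$. So two such points cannot both minimize $\Lambda$ over $V$.

Nor can they be the only two minimizers when $\omega=0$. In that case we could make $\omega$ slightly positive and restore the tie by adjusting $\sigma$.

By (A1), the first two coordinates of every labelled point are within $2/5+2\mu<1/2$ of those of a point of $Q$. Hence $V$ contains $(0,\pm2)$ and meets column $n$.

*Every column $i\ge1$ that meets $V$ has both $(i,1)$ and $(i,-1)$ in $V$.* Suppose that its highest level in $V$ is $\tau\le0$. Take $\omega=0$, $c=2z_i$ and $\sigma=z_i^2/(2-\tau)\ge z_i^2/3$. For $\mu=0$,
$$\Lambda+z_i^2=(z-z_i)^2-\sigma s.$$
This equals $z_i^2-2\sigma$ at $(0,2)$ and at $(i,\tau)$, and it is larger at the lower levels of column $i$. At all remaining points of $V$ it is at least $\frac{49}{64}z_i^2-\sigma>z_i^2-2\sigma$.

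For small $\mu>0$, the same two points are the only minimizers after $\sigma$ is adjusted. This is a contradiction. One choice of $\mu$ serves for all $V$, because there are finitely many. Level $-1$ is treated symmetrically.

*The set $V$ meets every column.* Otherwise there are columns $l$ and $i\ge l+2$ that meet $V$, while no column between them does. Take $\omega=0$ and $c=z_l+z_i$. Then $\sum_{k=l+1}^i\ell_k(m_k-c)=0$. On each column $\rho-cz$ is an affine function of $s$, and the function for column $i$ exceeds that for column $l$ by $\mu\gamma s$, where
$$\gamma=\sum_{k=l+1}^i\ell_k(m_k-c)^2>0.$$

For $\sigma$ strictly between the two slopes, $\Lambda$ decreases with the level on column $l$ and increases on column $i$, with equal values at $s=0$. The highest point of $V$ in column $l$ has positive level, so for one such $\sigma$ it ties with $(i,-1)$. All other columns that meet $V$ are strictly worse for small $\mu$, since $\sigma=O(\mu)$ and they are strictly worse for $\mu=0$. This is again a contradiction.

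Hence $|V|\ge2n+2$. □

### 4.2 Five Objectives

With one more objective, the lower bound becomes exponential in the number of variables and constraints.

**Theorem 3** *For every sufficiently large $n$ there is an MOLP with $Y\subseteq[-3,3]^5$, with $O(n)$ variables and constraints, and with coefficients of $O(n)$ bits, such that every $\frac1{10}$-accurate set of nondominated extreme points has at least $2^n/5$ elements. Some set of nine dominated points is $\frac1{10}$-accurate.*

**Proof:** Let $M=2^{n+1}+1$ and $h=1/M$. In coordinates $(z,s,u,t,\rho)$ define
$$\begin{aligned}a^i&=(ih,\ (-1)^i,\ 0,\ 0,\ i^2h^2)&&(0\le i\le M),\\ b^j&=(0,\ j,\ 1,\ |j|,\ |j|h^2)&&(j=-1,0,1),\\ a^-&=(-1,0,0,0,-h),\qquad a^+=(2,0,0,0,3-h).\end{aligned}$$
In the $(z,\rho)$-plane, $a^-$ is collinear with $a^0$ and $a^1$, and $a^+$ is collinear with $a^{M-1}$ and $a^M$.

Map these points to objective space by $(z,\ s,\ u,\ t,\ h\rho-z-s-u)$ and let $Y^1$ be their convex hull. Let $Y^0$ be the hull of the nine points $(z,s,u,t,-z-s-u)$ with $(z,s,u,t)$ among
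$$(0,\pm1,0,0),\quad(1,\pm1,0,0),\quad(-1,0,0,0),\quad(2,0,0,0),\quad(0,j,1,|j|).$$
Define $Y$ by (3) with $\theta=5h$. Up to a positive factor, the positive weighted sums are
$$\Lambda=\rho+\omega t-cz-\sigma s-\nu u\qquad\text{with }\omega>0\text{ and }c,\sigma,\nu<M.$$

*The inequality $t\le|s|$ holds on $Y_N$.* Suppose that $b^1$ minimizes $\Lambda$. Comparison with $b^0$ gives $\sigma>h^2$, so $b^{-1}$ is not a minimizer. For odd $i<M$, the midpoint of $a^{i-1}$ and $a^{i+1}$ is better than $a^i$ by $2\sigma-h^2$. Similarly, $a^M$ is worse than the convex combination of $a^{M-1}$ and $a^+$ with the same $z$ and $\rho$. Hence all minimizers satisfy $s\ge t$.

Symmetrically, if $b^{-1}$ is a minimizer, then all minimizers satisfy $s\le-t$. If neither is, they all have $t=0$.

*The lower bound.* Let $V$ be a $\frac1{10}$-accurate set of nondominated extreme points. By (A1), the coordinates $(z,s,u)$ of every listed point are within $3/10+4h<1/2$ of those of a point of $Q$. Considering $u+s$, $u-s$ and $s-u$ shows that $V$ contains $b^1$, $b^{-1}$ and some $a^i$ with $0\le i\le M$.

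Let $k\in[M/3,2M/3]$ be an integer, and choose $a^i\in V$ with $d=|i-k|$ minimal. Suppose that $d\ge2$ and that $i$ is odd. The even case is symmetric. Take $c=2kh$, $\sigma=2h^2$ and $\omega=h^2/2$. The values of $\Lambda+k^2h^2$ are as follows.

- At $a^i$ the value is $(d^2+2)h^2\le4/9+2h^2$, and it is no smaller at the other odd indices in $V$.
- At even indices in $V$ it is at least $((d+1)^2-2)h^2>(d^2+2)h^2$, by parity.
- At $a^-$ and $a^+$ it is at least $7/9-h$.

Moreover, $b^1$ is the best of the points $b^j$. So for a suitable $\nu\in[-1,1]$, both $a^i$ and $b^1$ minimize $\Lambda$ over $V$. Their midpoint has $s=0$ and $t=1/2$, so its distance from $Y_N$ is at least $1/4$. This contradicts (A2).

Thus $d\le1$ for every such $k$, and $|V|\ge(M/3-1)/3+2\ge2^n/5$.

*The size of the programme.* The polygons spanned by the even and by the odd $a^i$ are affine images of $\operatorname{conv}\{(k2^{-n},k^24^{-n}):0\le k\le2^n\}$. This polygon is the projection onto $(g_0,r)$ of the system
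$$0\le g_0\le1,\qquad 0\le g_j\le2\min\{g_{j-1},1-g_{j-1}\}\ \ (1\le j\le n),\qquad g_0-\sum_{j=1}^n4^{-j}g_j\le r\le g_0.$$
This is the sawtooth construction of Yarotsky (2017), see also Beach, Hildebrand and Huchette (2022).

To verify it, let $G_n(g_0)$ be the maximum of the sum. Then $G_0=0$ and $G_n(g_0)=\frac14\max_{g_1}(g_1+G_{n-1}(g_1))$. Suppose that $G_{n-1}$ interpolates $g(1-g)$ at the multiples of $2^{1-n}$. Then the maximand interpolates the increasing function $2g-g^2$, so the largest feasible $g_1$ is optimal. Substituting it shows that $G_n$ interpolates $g(1-g)$ at the multiples of $2^{-n}$.

Finally, $Y$ is the convex hull of two such polygons and fourteen points. Homogenizing their descriptions, as in Balas (1998), gives an MOLP of the stated size. □

## 5 Conclusion

For the guarantee (A1), nothing is lost by replacing a stored solution with an efficient solution that dominates it. Theorem 1 shows that this fails once the approximation must also stay near $Y_N$. With five objectives, insisting on weakly efficient solutions can raise the number needed from $O(\epsilon^{-1/2})$ to $\exp(\Omega(\epsilon^{-1/2}))$. All three theorems extend to more objectives by repeating one of them.

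The bound applies to any method that returns the convex hull of the images of weakly efficient solutions, whatever its scalarization, vertex selection or internal tolerance. In particular, it applies to the hull of the solutions that Shao and Ehrgott's algorithm finds when it computes its boundary points. The same form of output is used in radiotherapy planning when stored efficient plans are combined.

The results have the following limits.

- They concern the whole nondominated set of the convex hull of feasible points. They do not cover a selected union of faces, or generators outside $Y$, which Shao and Ehrgott's boundary points may be.
- Theorem 1 is asymptotic. Its coefficients vary over many orders of magnitude, and the proof gives no explicit value of $K$.
- They say nothing about three objectives, and hence nothing about Shao and Ehrgott's beam intensity model.

We do not know whether polynomially many efficient solutions always suffice for three or four objectives. For five or more objectives of bounded range, we do not know whether the number needed is bounded by any function of $\epsilon$ and $p$.
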